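# NEAR-OPTIMAL COMPUTING BUDGET ALLOCATION FOR ANY NUMBER OF CORRELATED DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the static allocation of a simulation budget among $k$ jointly normal designs with known means and an arbitrary known covariance matrix. Fu, Hu, Chen, and Xiong solved this problem for two designs and optimized a surrogate for more. We give a randomized approximation scheme for the exact probability of correct selection, for every $k$. If the best probability attainable with budget $T$ is at least $1/2+\eta$, the scheme reaches it with $(1+\eta)T+O_\eta(k)$ replications. Its real-arithmetic running time is polynomial in $k$ and $\log T$, with degree independent of $\eta$. Two examples show that rules ignoring the correlations among non-best designs can need order $\log k$ times as many replications, and that polynomial dependence on $1/\eta$ is impossible in the bit model unless NP $\subseteq$ BPP.

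## 1 INTRODUCTION

In optimal computing budget allocation (OCBA), replications are divided among competing designs so that the largest sample mean identifies the best design as often as possible. Chen et al. (2000) and Glynn and Juneja (2004) derived asymptotic rules for independent sampling. Fu et al. (2004, 2007) allowed correlation. They found the exact optimum for two designs, but for more they replaced the probability of correct selection (PCS) by a surrogate. The 2004 paper also announces that, on a fixed instance satisfying further assumptions, an approximate solution stays within a bounded distance of the optimum as the budget grows. The finite-budget refinements of Cao et al. (2023) and Shi, Peng, and Tuffin (2024) assume independence and also optimize approximations to the PCS.

This paper treats the exact PCS under arbitrary correlation, for normal output with known parameters. Whenever the optimal PCS is at least $1/2+\eta$, we match it in randomized polynomial time with a budget larger by a factor $1+\eta$, plus $O_\eta(k)$ replications for integrality. To our knowledge this is the first such guarantee that is uniform in the number of designs, the gaps, the covariance matrix, and the budget. The rule of Fu et al. (2004) has no such guarantee for any constant factor (Section 6.1). Our constants are very large, so the result concerns what is computable in polynomial time and is not offered as a practical procedure.

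Several ingredients have precedents. De et al. (2024) showed that Gaussian maxima essentially depend on few directions, and Section 4 uses a single-scale form of that idea. Xie and Ahmed (2020) rounded relaxations of chance-constrained covering problems, losing constant factors in both cost and risk. Our rounding is in that spirit. Paes Leme et al. (2025) gave approximation schemes for a different objective, the allocation of variance to maximize an expected maximum. One obstacle here is that extra replications can lower the PCS (Peng et al. 2015), so even rounding upward needs proof.

## 2 PROBLEM SETTING

Replications are independent $N(\mu,C)$ vectors, where $C$ is positive semidefinite and $C_{ii}=\sigma_i^2$. Design 1 is the unique best, with gaps $\delta_i=\mu_1-\mu_i>0$ for $i\ge2$. Design $i$ uses the first $N_i$ replications, and the largest sample mean is selected. The sample means have covariances $C_{ij}/\max(N_i,N_j)$. As in Fu et al. (2004), this defines the PCS for all positive real $N_i$.

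Let $B$ be a vector Brownian motion with $\operatorname{Cov}B(1)=C$. The centered sample means are distributed as $(B_i(t_i))_i$, where $t_i=1/N_i$. Put $W_i=B_i/\delta_i$ and

$$Z_i(N)=W_i(t_i)-B_1(t_1)/\delta_i,\qquad M(N)=\max_{i\ge2}Z_i(N).$$

Then $\mathrm{PCS}(N)=P(M(N)<1)=P(M(N)\le1)$, and

$$\delta_i^2\operatorname{Var}Z_i=\sigma_1^2t_1+\sigma_i^2t_i-2C_{1i}\min(t_1,t_i).\tag{1}$$

Write $|N|=\sum_iN_i$. Let $P^*(T)$ be the supremum of $\mathrm{PCS}(N)$ over positive real allocations with $|N|\le T$. In Theorem 1, real arithmetic, square roots, the normal distribution function $\Phi$ and its inverse, and uniform random variates have unit cost.

**Theorem 1** *For each rational $\eta\in(0,1/2)$ there are an integer $q$, bounded by a polynomial in $1/\eta$, and a randomized algorithm with the following property. Given $\mu$, $C$, $T$ with $P^*(T)\ge1/2+\eta$, and $\nu\in(0,1)$, it returns with probability at least $1-\nu$ a positive integer allocation $N$ such that*

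$$\mathrm{PCS}(N)\ge P^*(T),\qquad |N|\le(1+\eta)(T+qk).$$

*Its running time is at most a function of $\eta$ times a fixed polynomial in $k$, $\log(2+T)$, and $\log(1/\nu)$. If real allocations are allowed, the term $qk$ can be dropped.*

**Remark**. If $\sigma_1>0$, letting $N_1\to0$ shows that $P^*(T)\ge1/2$ for every $T>0$. The hypothesis then excludes only budgets that improve on this trivial value by less than $\eta$.

### 2.1 Standard Inequalities

Write $\bar\Phi=1-\Phi$, and sd for standard deviation. Distances between random variables are $L^2$ distances, and $c$ denotes an absolute constant. We use the following facts (Ehrhard 1983, Ledoux and Talagrand 1991, Ledoux 2001).

* **Normal tails.** $\bar\Phi(v)\le e^{-(v^2-u^2)/2}\bar\Phi(u)$ for $0\le u\le v$.
* **Concentration.** Let $U$ be the maximum of finitely many jointly normal variables, each with sd at most $\sigma$. Then $Ee^{s(U-EU)}\le e^{s^2\sigma^2/2}$ for real $s$, so each tail of $U-EU$ at $x>0$ is at most $e^{-x^2/(2\sigma^2)}$. Also, $P(U\le u)\ge\Phi(z)$ implies $P(U\le u+\sigma x)\ge\Phi(z+x)$.
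* **Lévy.** For a vector Brownian motion $V$ and fixed times $t_i$,
$$P\Big(\max_i\sup_{s\le t_i}|V_i(s)|>x\Big)\le2P\Big(\max_i|V_i(t_i)|>x\Big).$$
This is Lévy's inequality for $s\mapsto(V_i(\min(s,t_i)))_i$, which has independent symmetric increments.
* **Sudakov.** If centered jointly normal $V_1,\dots,V_m$ have pairwise distances above $\rho$, then $\rho\sqrt{\log m}\le cE\max_i|V_i|$.
* **Ehrhard.** For a standard normal vector $g$ and convex sets with $P(g\in A)=\Phi(a)$ and $P(g\in A')=\Phi(a')$, we have $P(g\in(A+A')/2)\ge\Phi((a+a')/2)$.

If $\mathrm{PCS}(N)\ge\Phi(z)$ with $z>0$, then $P(Z_i\ge1)\le\bar\Phi(z)$ for each $i$. Together with concentration, this gives

$$\operatorname{sd}Z_i(N)\le1/z,\qquad P(M(N)>x)\le\bar\Phi(xz)\quad(x\ge1).\tag{2}$$

## 3 APPROXIMATE SOLUTION ON A GRID

Set $\epsilon=\eta/100$, $\tau=\epsilon^3/20$, and $K=\epsilon^{-2}$. Fix a *level* $z\ge\epsilon$. Call it *attainable* if some real allocation with $|N|\le T$ has PCS at least $\Phi(z/(1+\epsilon))$. Put $\alpha=\bar\Phi(z)$ and $\beta=\bar\Phi((1+\epsilon)z)$. Since $\epsilon z^2\ge20\tau$,

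$$\beta\le e^{-\epsilon z^2}\alpha,\qquad(1+5\tau)\beta\le(1-7\tau)\alpha.\tag{3}$$

An event is *negligible* if its probability is at most $\tau\beta$. With $c_0=\sup_{u\ge0}e^{-9u^2/2}/\bar\Phi(2u)<\infty$,

$$e^{-x^2z^2/2}\le\kappa(x)\beta\quad(x\ge3),\qquad\text{where }\kappa(x)=c_0e^{-(x^2-9)\epsilon^2/2}.\tag{4}$$

Let $\lambda\ge3$ be the least integer with $\kappa(\lambda)\le\tau$.

Define the *size* of a finite centered Gaussian family $V$ by

$$\|V\|=E\max_i|V_i|+z\max_i\operatorname{sd}V_i.$$

Size is subadditive under unions and termwise sums. By concentration and (4), the event $\{\max_i|V_i|>\lambda\|V\|\}$ is negligible. Integrating (2) and using $E\max_i|Z_i|\le2EM^+$ gives

$$\mathrm{PCS}(N)\ge\Phi(z)\ \Longrightarrow\ \|Z(N)\|\le3+1/\epsilon.\tag{5}$$

We first identify increases in the allocation that do no harm. The following lemma is a form of the fact that central sections do not decrease the Gaussian measure of a convex body of measure at least $1/2$ (see Dadush et al. 2016).

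**Lemma 1** *Let $\varphi$ be nondecreasing and 1-Lipschitz, with $\varphi(0)=0$ and $\varphi(t)>0$ for $t>0$. Define $N'$ by $1/N_i'=\varphi(1/N_i)$. If $P(M(N)\le u)>1/2$, then $P(M(N')\le u)\ge P(M(N)\le u)$.*

*Proof.* Both $\varphi$ and $\tilde\varphi(t)=t-\varphi(t)$ are nonnegative and nondecreasing, so

$$\min(t_i,t_j)=\min(\varphi(t_i),\varphi(t_j))+\min(\tilde\varphi(t_i),\tilde\varphi(t_j)).$$

Hence $Z(N)$ is distributed as $Z(N')+V$, with $V$ an independent centered normal vector. Let $p(v)=P(\max_i(Z_i(N')+v_i)\le u)$. Since $V$ is symmetric, some $v$ satisfies

$$p(v)+p(-v)\ge2P(M(N)\le u)>1.$$

Write $Z(N')$ as a linear image of a standard normal vector. Then $p(v)$ is the Gaussian measure of a closed convex set $A_v$, and $A_0\supseteq(A_v+A_{-v})/2$. Both $A_v$ and $A_{-v}$ are nonempty. If either has measure one, it is the whole space and $p(0)=1$. Otherwise $p(\pm v)=\Phi(a\pm b)$ with $a>0$, and Ehrhard's inequality gives $p(0)\ge\Phi(a)\ge(\Phi(a+b)+\Phi(a-b))/2$. ∎

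Rounding is not Lipschitz and needs a separate estimate. For an integer $q\ge2$, let

$$\Gamma=\{a2^b:\ a=q,\dots,2q-1,\ b=0,1,\dots\}.$$

Consecutive elements have ratio at most $1+1/q$, and $q$ steps in $\Gamma$ double the value.

**Lemma 2** *Let $V$ be a vector Brownian motion, let all $N_i\ge q$, and round each $N_i$ up to $N_i'\in\Gamma$. Then*

$$\|(V_i(1/N_i)-V_i(1/N_i'))_i\|\le c_1\sqrt{(\log q)/q}\;\|(V_i(1/N_i))_i\|$$

*for an absolute constant $c_1$.*

*Proof.* Let $w=E\max_i|V_i(1/N_i)|$ and $\sigma=\max_i\operatorname{sd}V_i(1/N_i)\le w\sqrt{\pi/2}$. For $n\in\Gamma$, with empty maxima equal to zero, put

$$U_n=\max_{i:N_i'=n}|V_i(1/N_i)-V_i(1/n)|,\qquad D_n=\max_{i:N_i'=n}|V_i(1/n)-V_i(1/(2n))|.$$

The increments in $U_n$ have length at most $1/(qn)$. Lévy's inequality and scaling therefore give $P(U_n>x)\le2P(\sqrt{2/q}\,D_n>x)$.

Fix $a$ and consider the class $n=a2^b$, $b\ge0$. Within it the $U_n$ are independent, and so are the $D_n$. For $u_n\in[0,1]$ we have $1-\prod(1-u_n)\le2(1-\prod(1-u_n/2))$, as is seen by retaining each of a family of independent events on a fair coin toss. Thus, within the class,

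$$E\max_nU_n\le2\sqrt{2/q}\,E\max_nD_n\le8w\sqrt{2/q}.$$

The last step uses $D_n\le2\max_i\sup_{s\le1/N_i}|V_i(s)|$ and Lévy's inequality.

Every increment in $U_n$ has sd at most $\sigma/\sqrt q$. The moment generating function bound, applied to the $q$ class maxima, shows that their maximum has expectation at most $8w\sqrt{2/q}+\sigma\sqrt{2(\log q)/q}$. This bounds both terms of the size. ∎

Let $q\ge1/\epsilon$ be the least integer with $2\lambda c_1K\sqrt{(\log q)/q}\le\epsilon$. It is polynomially bounded in $1/\eta$. Put $T_0=T+qk$.

Given a value $n$ of $N_1$, write $Y=B_1(1/n)$. Call design $i\ge2$ *free* if $z\operatorname{sd}(Y)/\delta_i\le\sqrt{2/\epsilon}$, and *locked* otherwise. A locked design can be compared accurately with design 1 only through cancellation of common noise.

**Lemma 3** *If $z$ is attainable, there is $N\in\Gamma^k$ with $|N|\le(1+20\epsilon)T_0$ and*

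$$P(M(N)>1-4\epsilon)\le(1+\tau)\beta.$$

*With $n=N_1$, every locked design has $N_i=n$. Each of the families $Z(N)$, $(W_i(1/N_i))_{i\text{ free}}$, and $(Y/\delta_i)_{i\text{ free}}$ has size at most $K$.*

*Proof.* Take an allocation witnessing attainability and multiply it by $(1+\epsilon)^4/(1-5\epsilon)^2$. By (2) and scaling, the result satisfies

$$P(M>1-5\epsilon)\le\beta.\tag{6}$$

Apply Lemma 1 with $\varphi(t)=\min(t,1/q)$, and call the resulting times $t_i$. Apply it again with

$$\varphi(t)=\min\{t,\ \max(t_1/(1+\epsilon),\ t/(1+\epsilon)^2)\},$$

obtaining times $t_i'$. Both steps preserve (6). Finally, round each $1/t_i'$ up to $N_i\in\Gamma$. The total is at most $(1+\epsilon)^7(1-5\epsilon)^{-2}T_0\le(1+20\epsilon)T_0$.

Suppose $t_i\notin[t_1/(1+\epsilon),(1+\epsilon)t_1]$. The squared correlation of $B_i(t_i)$ and $B_1(t_1)$, taken as zero if either is constant, is then at most $1/(1+\epsilon)$. By (2),

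$$z^{-2}\ge\operatorname{Var}\big(W_i(t_i)-B_1(t_1)/\delta_i\big)\ge\epsilon\sigma_1^2t_1/(2\delta_i^2).$$

Since $1/n\le t_1$, design $i$ is free. Every locked design therefore has $t_i'=t_1'$, and hence $N_i=n$.

Let $V$ consist of $W_i(t_i')$ and $B_1(t_1')/\delta_i$ for free $i$, and $(B_i-B_1)(t_1')/\delta_i$ for locked $i$. The free variables $B_1(t_1')/\delta_i$ are multiples of one variable and $t_1'\le2/n$, so their size is at most $2(1+1/\epsilon)/\sqrt\epsilon$. With (5),

$$\|V\|\le2(3+1/\epsilon)+4(1+1/\epsilon)/\sqrt\epsilon\le K.$$

By Lemma 2 and the choice of $q$, rounding changes all members of $V$ by at most $\epsilon/2$ outside one negligible event. It then changes $M$ by at most $\epsilon$, which proves the probability bound. By (3), $\mathrm{PCS}(N)\ge\Phi(z)$, so the same size computation applies after rounding. ∎

## 4 REDUCTION TO A BOUNDED NUMBER OF DIMENSIONS

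We next show that, for a suitable near-optimal allocation, correct selection is nearly guaranteed on a likely event from a short, computable list.

### 4.1 A Subspace Close to the Comparisons

Put $T'=\lfloor(1+21\epsilon)T_0\rfloor$ and fix $n\in\Gamma$ with $n\le T'$. The *options* of design $i$ are the values $m\in\Gamma$, $m\le T'$, for which $W_i(1/m)-Y/\delta_i$ has sd at most $1/z$. For a locked design we also require $m=n$.

As a function of $t_i$, (1) is linear up to $t_1$ and nondecreasing afterwards, so its sublevel sets are intervals. The options $m_{i1}<m_{i2}<\cdots$ are therefore consecutive in $\Gamma$, and $m_{ij}\le2^jm_{i1}$. We identify option $(i,j)$ with the variable $Z_{ij}=W_i(1/m_{ij})-Y/\delta_i$, and call $j$ its *rank* and $m_{ij}$ its *cost*. For free $i$, the triangle inequality at $j=1$ gives

$$z\operatorname{sd}W_i(1/m_{ij})\le a_j:=(1+\sqrt{2/\epsilon})\,2^{-\lfloor(j-1)/q\rfloor/2}.\tag{7}$$

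Set $\theta_j=\epsilon/(2j^2)$, so that $\sum_j\theta_j<\epsilon$. Choose the following constants in order. Each depends only on $\eta$.

1. Choose an integer $G\ge1$ so large that, with $r=a_{G+1}$,
$$\lambda K2^{-G/2}\le\epsilon/2,\qquad\lambda r\le\epsilon/2,\qquad\sum_{j>G}\kappa(\epsilon/a_j)/\theta_j\le\tau/20.\tag{8}$$
This is possible because $a_j$ decreases geometrically.
2. Choose $z_0>0$ with $2e^{-\epsilon z_0^2}/\theta_G\le\tau/20$.
3. By Sudakov's inequality, choose $d_1$ such that, for $z\le z_0$, a family of size at most $2^{G+2}K$ has at most $d_1$ members with pairwise distances above $r/(2z)$.
4. Put $\gamma=\epsilon/(2^Gd_1)$ and $d_0=1+d_1+2^{G+2}/\gamma$.

Options of rank at most $G$ are *coarse*, and the others are *fine*. A coarse option is *popular* if the coarse options within distance $r/(2z)$ of it have total cost at least $\gamma T_0$.

For $\Delta\in\{\delta_2,\dots,\delta_k,\infty\}$, *mark* each coarse option that is popular or belongs to a design with $\delta_i<\Delta$. If $z\le z_0$, greedily choose a maximal set of marked options with pairwise distances above $r/z$. If $z>z_0$, choose the empty set. Let $H=H(z,n,\Delta)$ be the span of this set and $Y$. It is computable from the input.

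**Lemma 4** *If $z$ is attainable, there are $n$, $\Delta$, and an allocation $N_1=n$, $N_i=m_{i,j_i}$ such that $|N|\le T'$, $\dim H\le d_0$, and*

$$P(M(N)>1-3\epsilon)\le(1+3\tau)\beta.$$

*If $z\le z_0$, every $Z_i(N)$ is within distance $r/z$ of $H$.*

*Proof.* Start with $N$ from Lemma 3. By (2) and (3), each $N_i$, $i\ge2$, is an option. Let $\Delta$ be the least gap among designs using a fine option, or $\infty$ if there is none. For $z>z_0$ we are done, so assume $z\le z_0$.

*Dimension.* Coarse options have total cost at most $2^{G+1}|N|\le2^{G+2}T_0$. Popular members of the greedy set have disjoint balls of radius $r/(2z)$, so there are at most $2^{G+2}/\gamma$ of them.

A design with $\delta_i<\Delta$ uses a coarse option, so $1/m_{ij}\le2^G/N_i$ for all $j$. By Lévy's inequality, scaling, and Lemma 3, the options of these designs form a family of size at most $2\cdot2^{G/2}K+2K\le2^{G+2}K$. They contribute at most $d_1$ members. Hence $\dim H\le d_0$.

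*Unmarked choices.* Marked options are within $r/z$ of $H$ by maximality, and fine options are by (7). Let $D$ be the set of designs using an unmarked coarse option, and suppose it is nonempty. Then $\Delta=\delta_{i_0}$ for a design $i_0$ using a fine option. This design is free, and so is every $i\in D$, because $\delta_i\ge\Delta$.

The variables $Z_i(N)$, $i\in D$, are covered by at most $d_1$ balls of radius $r/(2z)$ centered at some of them. The centers are not popular, so $\sum_{i\in D}N_i\le d_1\gamma T_0$. Multiply these $N_i$ by $2^G$. The values stay in $\Gamma$, and the extra cost is at most $\epsilon T_0$.

Since $-Y/\Delta=Z_{i_0}(N)-W_{i_0}(1/N_{i_0})$, the new comparison for $i\in D$ is at most

$$W_i(2^{-G}/N_i)+\max\{0,\ Z_{i_0}(N)-W_{i_0}(1/N_{i_0})\}.$$

The first terms form a family of size at most $2^{-G/2}K$. By (8), they are all at most $\epsilon/2$ outside a negligible event. By (4), (7), and (8), $W_{i_0}(1/N_{i_0})\ge-\epsilon/2$ outside another. The probability bound now follows from Lemma 3.

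By (2) and (3), the new values are again options. Their ranks have increased by $qG$, so they are fine. ∎

### 4.2 Regions of Correct Selection

Suppose $d=\dim H\le d_0$. Let $g$ be an orthonormal basis of $H$, viewed as a standard normal vector. Fix $R\ge3$ with $2d_0\kappa(R)\le\tau$. Then the event $g\notin[-Rz,Rz]^d$ is negligible.

Divide this box into $\lceil2R\sqrt d/\epsilon\rceil^d$ equal cubes, each of diameter at most $\epsilon z$. If $d=0$ there is one cell. A *region* is an event of the form $\{g\in\text{a union of cubes}\}$. The number of regions is bounded in terms of $\eta$ alone.

**Lemma 5** *For the allocation of Lemma 4, some region $L$ satisfies*

$$P(L^c)\le(1-7\tau)\alpha,\qquad E\Big[\mathbf 1_L\max_i\frac{\mathbf 1\{Z_i(N)\ge1\}}{\theta_{j_i}}\Big]\le\frac{\tau\alpha}{10}.$$

*Proof.* Let $I=\{2,\dots,k\}$ if $z\le z_0$, and $I=\{i:j_i>G\}$ otherwise. Write $Z_i=\langle v_i,g\rangle+\xi_i$, with $\xi$ independent of $g$. Then $|v_i|\le1/z$. Moreover, $\operatorname{sd}\xi_i\le r/z$ for $i\in I$, and $\operatorname{sd}\xi_i\le a_{j_i}/z$ when $j_i>G$.

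Put $U=\max(0,\max_{i\in I}Z_i)$ and $h(g)=E[U\mid g]$. The function $h$ is $(1/z)$-Lipschitz. Define $L$ by the cubes that meet $\{h\le1-2\epsilon\}$, so that $h\le1-\epsilon$ on $L$.

On $L^c$, either $g$ is outside the box, or $M(N)>1-3\epsilon$, or $U\le h(g)-\epsilon$. The last event is negligible, by concentration conditional on $g$. Thus $P(L^c)\le(1+5\tau)\beta$, and (3) gives the first claim.

For $j>G$, the maximum of the $Z_i$ with $j_i=j$ has conditional mean at most $1-\epsilon$ on $L$. By conditional concentration,

$$P(L\text{ occurs and }Z_i\ge1\text{ for some }i\text{ with }j_i=j)\le\kappa(\epsilon/a_j)\beta.$$

By (8), fine options contribute at most $\tau\alpha/20$ to the expectation.

For all coarse choices together, the corresponding probability is at most $\kappa(\epsilon/r)\beta$ if $z\le z_0$, by the same argument. If $z>z_0$, it is at most $P(M(N)\ge1)\le2\beta\le2e^{-\epsilon z_0^2}\alpha$. In either case, dividing by $\theta_G$ gives at most $\tau\alpha/20$. ∎

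## 5 SOLUTION FOR ANY NUMBER OF DESIGNS

The error probability $\alpha$ can be exponentially small. We therefore use the importance sampler for unions of Karp and Luby (1983), in the Gaussian form studied by Owen, Maximov, and Chertkov (2019).

Fix $z$ and $n$, and let $J$ be the total number of options. Put $F_{ij}=\{Z_{ij}\ge1\}$, $F=\bigcup F_{ij}$, and $\Lambda=\sum P(F_{ij})\le J\alpha$. A *scenario* $\omega$ is drawn by choosing $(i,j)$ with probability $P(F_{ij})/\Lambda$, and then sampling $Y$ and all option variables conditionally on $F_{ij}$. In a batch of $S$ independent scenarios, give $\omega$ the weight

$$w_\omega=\frac{\Lambda}{S\cdot\#\{(i,j):\omega\in F_{ij}\}},$$

and put $\hat P(A)=\sum_{\omega\in A}w_\omega$. If $\Lambda=0$, take an empty batch.

The sum $\sum_\omega w_\omega f(\omega)$ is unbiased for $E[f\mathbf 1_F]$. Hoeffding's inequality gives, for each fixed event $A$,

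$$P\big(|\hat P(A)-P(A\cap F)|>\tau\alpha\big)\le2e^{-2S\tau^2/J^2}.\tag{9}$$

For a region $L$, consider the linear program

$$\begin{aligned}\min_{x,y\ge0}\quad&\sum_{\omega\in L}w_\omega y_\omega\\ \text{s.t.}\quad&\sum_jx_{ij}=1\ \ (i\ge2),\qquad n+\sum_{i,j}m_{ij}x_{ij}\le T',\\&y_\omega\ge x_{ij}/\theta_j\quad\text{whenever }\omega\in F_{ij}.\end{aligned}\tag{10}$$

Round an optimal solution by setting $\hat N_1=n$ and $\hat N_i=m_{ij}$ for the least $j$ with $x_{ij}\ge\theta_j$. Since $\sum_j\theta_j<\epsilon$, such a $j$ exists, and the ranks from $j$ onward carry mass at least $1-\epsilon$. Also, $y_\omega\ge1$ in every scenario with $M(\hat N)\ge1$. Therefore

$$|\hat N|\le\frac{T'}{1-\epsilon}\le(1+\eta)T_0,\qquad\hat P(M(\hat N)\ge1)\le\hat P(L^c)+\text{value of (10)}.\tag{11}$$

It remains to list the levels. Put $s_i^2=\sigma_1^2+\sigma_i^2-2C_{1i}$. If every $s_i=0$, equal allocation has PCS one and we return it. Otherwise let

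$$\bar z=\sqrt T\min_{i:s_i>0}\delta_i/s_i,\qquad z^*=\Phi^{-1}(P^*(T))\ge\epsilon.$$

When $|N|\le T$, expression (1) is at least $s_i^2/T$, so $z^*\le\bar z$. Equal allocation and the union bound give $\bar\Phi(z^*)\le k\bar\Phi(\bar z/\sqrt k)$. Hence $\bar z^2/k\le z^{*2}+2\log k$, which implies $z^*\ge\epsilon\bar z/(2k)$.

Let $\mathcal Z$ consist of those numbers $\bar z(1+\epsilon)^{-l}$, $l=0,1,\dots$, that are at least $\max(\epsilon,\epsilon\bar z/(2k))$. It has $O(\epsilon^{-1}\log(k/\epsilon))$ elements. One of them lies in $[z^*,(1+\epsilon)z^*)$, and that level is attainable.

**Joint Budget Allocation (JBA) Algorithm**

- **Inputs:** $\mu$, $C$, $T$, $\eta$, $\nu$. Repeat Steps 1–3 independently $\lceil\log_2(2/\nu)\rceil$ times.
- **Step 1.** For each $z\in\mathcal Z$ and each $n\in\Gamma$, $n\le T'$, for which every design has an option, draw a batch of $S=\lceil J^2\tau^{-2}(J+\log(4/\nu'))\rceil$ scenarios. Here $\nu'$ is $\nu/4$ divided by the total number of batches.
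- **Step 2.** For each batch, each $\Delta$ with $\dim H(z,n,\Delta)\le d_0$, and each region $L$, solve and round (10) if it is feasible.
- **Step 3.** Accept $\hat N$ at level $z$ if $\hat P(M(\hat N)\ge1)\le(1-\tau)\bar\Phi(z)$.
- **Return** an allocation accepted at the highest level, or report failure if there is none.

*Proof of Theorem 1.* For each batch, at most $2^J$ allocations can be formed from the options, and their false-selection events lie in $F$. By (9), with probability at least $1-\nu/4$, all their probabilities are estimated within $\tau\alpha$ in every batch. In that case every allocation accepted at level $z$ has PCS at least $\Phi(z)$.

Now take an attainable level $z\ge z^*$ in $\mathcal Z$, and take $n$, $\Delta$, $N$, $L$ from Lemmas 4 and 5. These do not depend on the scenarios. A feasible point of (10) is

$$x_{ij}=\mathbf 1\{j=j_i\},\qquad y_\omega=\max_i\mathbf 1\{\omega\in F_{i,j_i}\}/\theta_{j_i}.$$

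By Lemma 5 and Markov's inequality, its objective is at most $\tau\alpha$ with probability at least $9/10$. By Lemma 5 and (9), $\hat P(L^c)\le(1-6\tau)\alpha$ with probability at least $3/4$. When both hold, (11) shows that the rounded solution is accepted. Each repetition thus succeeds with probability above $1/2$, and all fail with probability at most $\nu/2$.

With probability at least $1-\nu$, the returned allocation therefore has PCS at least $\Phi(z^*)=P^*(T)$. Its budget is bounded in (11).

There are $O(q\log T')$ values of $n$, at most $k$ values of $\Delta$, and $J=O(kq\log T')$ options. The number of regions depends only on $\eta$. After the factor $\Lambda/S$ is removed from its objective, (10) has rational coefficients of polynomial length. This gives the running time.

Finally, the PCS is unchanged when $C$ and $N$ are multiplied by a common factor. For real allocations, run the algorithm with accuracy $\eta/3$, and its corresponding $q$, on $(sC,sT)$ with $sT=3qk/\eta$. Dividing the output by $s$ gives a budget of at most $(1+\eta/3)^2T\le(1+\eta)T$. ∎

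## 6 EXAMPLES

### 6.1 An Example Against Pairwise Rules

Call a deterministic rule *pairwise* if it chooses $N_i\ge1$ using only the budget, the means, the variances, and the covariances $C_{1i}$ with the best design. The correlated allocation rule of Fu et al. (2004), evaluated at the true parameters, is pairwise. So are rules computed from the large deviations rate or the Bonferroni bound.

**Theorem 2** *For every pairwise rule and all budgets $k\le T_k=o(k\log k)$, there are instances with $k$ designs on which the rule, given budget $T_k$, has PCS tending to zero, although $P^*(6k)\ge0.97$ for all large $k$.*

On these instances, Theorem 1 with $\eta=1/4$ gives PCS at least $0.97$ with $O(k)$ replications.

*Proof.* Take all variances and gaps equal to one, and $C_{1i}=0$ for $i\ge2$. These data determine the rule's allocation $N$. At least half of the non-best designs have $N_i\le2T_k/(k-1)$. Choose a set $A$ of $\lfloor\sqrt k\rfloor$ of them, and make each independent of all other designs. Give the remaining non-best designs identical noise.

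Since $N_1\ge1$, for each fixed $x>1$,

$$\mathrm{PCS}(N)\le\bar\Phi(x-1)+\Phi\big(x\sqrt{2T_k/(k-1)}\big)^{|A|}.$$

The second term tends to zero because $\bar\Phi(o(\sqrt{\log k}))=k^{-o(1)}$. Letting $x\to\infty$ shows that $\mathrm{PCS}(N)\to0$.

Now give $k$ replications to design 1, $\sqrt k$ to each design in $A$, and four to each remaining design. The total is at most $6k$. The errors of design 1 and of the designs in $A$ tend to zero uniformly in probability, so the PCS tends to $\Phi(2)>0.97$. ∎

### 6.2 A Cubic Graph Example

**Theorem 3** *Unless NP $\subseteq$ BPP, no randomized algorithm with bit complexity polynomial in the input length and $1/\eta$ does the following: given rational $\mu,C,T$ with $P^*(T)\ge3/4$, return with probability at least $2/3$ a positive rational allocation with $\mathrm{PCS}(N)\ge P^*(T)$ and $|N|\le(1+\eta)T$.*

*Proof.* We reduce from maximum cut in cubic graphs, which is NP-hard (Yannakakis 1978; see also Alimonti and Kann 1997). Let the graph have $p$ vertices, edge set $\mathcal E$, and adjacency matrix $A$.

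Take $\sigma_1=0$, and one non-best design of gap one for each vertex. Give these designs covariance $I-\zeta A$, where $\zeta=p^{-l}\le1/6$ for a large fixed integer $l$. Let $u=\lceil2\log(4p)\rceil$ and $T=pu$. Below, $\Pi$ denotes factors $p^{O(1)}$ whose exponents do not depend on $l$, and $|y|$ is the Euclidean norm.

The value of $N_1$ is irrelevant, and scaling an allocation up increases its PCS. Hence $P^*(T)$ is the supremum of the PCS $f(y)$ over allocations $N_i=u+y_i>0$ to the vertices with $\sum y_i=0$. The union bound gives $f(0)\ge7/8$.

Let $\Psi(x,Q)$ be the distribution function of $N(0,I+Q)$ at $x$. Then $f(y)=\Psi(x,Q)$, where

$$x_i=\sqrt{u+y_i},\qquad Q_{ij}=-\zeta A_{ij}\frac{\min(x_i,x_j)}{\max(x_i,x_j)}.$$

Here $I+Q\succeq I/2$, so $\Psi$ is a convolution of a distribution function with the $N(0,I/2)$ density. Together with the identity $\partial\Psi/\partial Q_{ij}=\partial^2\Psi/\partial x_i\partial x_j$ for $i\ne j$ (Plackett 1954), this bounds each partial derivative of order at most three by an absolute constant.

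Put $\psi(t)=\log\Phi(\sqrt t)$ and $\pi_0=\Phi(\sqrt u)^p\ge7/8$. We have $\psi''=-\psi'(1/2+1/(2t)+\psi')<0$, and $-\psi''\ge1/\Pi$ on $[u-1,u+1]$. By concavity,

$$\Psi(x,0)=\exp\sum_i\psi(u+y_i)\le\pi_0-\min(1,|y|^2)/\Pi.$$

Also $|f(y)-\Psi(x,0)|\le\Pi\zeta$. For large $l$, the inequality $f(y)\ge f(0)$ therefore forces $|y|^2\le\Pi\zeta$.

For $|y|\le1$ and $ij\in\mathcal E$, we have $Q_{ij}=-\zeta+\zeta|y_i-y_j|/(2u)+O(\zeta|y|^2)$. Expand $\Psi$ to second order in $(y,Q)$ about $(0,0)$. The terms linear in $y$, including those of order $\zeta y_i$, have the same coefficient at every vertex because the graph is regular. They vanish since $\sum y_i=0$. Thus

$$f(y)-f(0)=-a|y|^2+b\zeta\sum_{ij\in\mathcal E}|y_i-y_j|+O\big(\Pi(|y|+\zeta)^3\big),\tag{12}$$

where $a=-\pi_0\psi''(u)/2$ and $b=2\pi_0\psi'(u)^2$ lie between $1/\Pi$ and $1$. If $f(y)\ge f(0)$ and $l$ is large, the remainder is at most $a|y|^2/2+\Pi\zeta^3$. Then (12) gives $|y|\le\Pi\zeta$, so the remainder is $O(\Pi\zeta^3)$.

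For an orientation of the graph, let $e_i$ be the out-degree minus the in-degree of $i$. The sum in (12) is the maximum of $\langle e,y\rangle$ over orientations. For fixed $e$, the quadratic is maximized at $y=b\zeta e/(2a)$, which is feasible and has norm at most $\Pi\zeta$. Since $|e_i|=3$ at sources and sinks and $|e_i|=1$ elsewhere,

$$P^*(T)-f(0)=\frac{b^2\zeta^2}{4a}(p+8s)+O(\Pi\zeta^3),\tag{13}$$

where $s$ is the largest total number of sources and sinks in an orientation.

Sources and sinks form two disjoint independent sets, and any two such sets can be made sources and sinks. So $s$ is the largest order of an induced bipartite subgraph. The maximum cut then equals $|\mathcal E|-(p-s)$ (Choi, Nakajima, and Rim 1989). Indeed, deleting one endpoint of each uncut edge leaves a bipartite graph. Conversely, deleted vertices can be restored one at a time, each creating at most one uncut edge.

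Suppose the stated algorithm exists and returns a valid $N$. Dividing $N$ by $1+\eta$ leaves $Q$ unchanged and lowers the PCS by at most $\sum_i[\Phi(x_i)-\Phi(x_i/\sqrt{1+\eta})]\le p\eta$. Hence

$$P^*(T)\le\mathrm{PCS}(N)\le P^*(T)+p\eta.$$

Take $\eta=\zeta^3$, and estimate $\mathrm{PCS}(N)$ and $f(0)$ within $\zeta^3$ by Monte Carlo. This takes polynomial time. For large $l$, (13) then determines the integer $s$, and with it the maximum cut. Repetition makes the error probability small. ∎
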